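# Squared-Margin Sampling: Sharp Minimax Regret for Pass@$k$ Inference with Arbitrary Comparators

Claude

*Autonomous unpublished manuscript*

## Abstract

In Pass@$k$ inference, an agent draws $N$ responses, scores them with a reward model of root mean squared error $\epsilon$, and submits $k$ of them. Di et al. (2026) proved that Best-of-Majority (BoM) has regret $\epsilon_{\rm opt}+O(\sqrt{C\epsilon^2/k})$ for large $N$, provided that the optimal response is unique and its coverage coefficient $C$ is known. We remove both requirements and determine the leading constant. Our strategy, Squared-Margin Sampling, is given $\epsilon$ and competes with all comparator policies at once. Its regret bound tends to $\epsilon_{\rm opt}+c_k\sqrt{C\epsilon^2}$, where $c_k=\max_{a\in[0,1]}\sqrt a(1-a)^{k-1}\sim(2ek)^{-1/2}$. For every $k\ge2$, no strategy that is unaware of $C$ has a smaller constant, and knowing $C$ helps by at most a factor $1+O(1/k)$. A second strategy, which like BoM needs only $C$, attains the minimax rate $\epsilon_{\rm opt}+\sqrt{C\epsilon^2/k}+C/N$ at every budget $N$ when $k\ge3$. When neither parameter is known, an additional square-root-logarithmic factor is unavoidable.

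## 1 Introduction

Repeated sampling is a basic way to spend computation at inference time. When a learned reward model selects among the samples, its errors limit the benefit. For a single submission, Huang et al. (2025) showed that the best achievable regret has order $\sqrt{C\epsilon^2}$. Here $\epsilon^2$ is the mean squared error of the reward model, and $C$ measures how well the reference policy covers the comparator.

Di et al. (2026) extended this question to $k$ submissions. The proof of their main theorem (Theorem 5.1 there) gives BoM the guarantee

$$\mathrm{Regret}\le\epsilon_{\rm opt}+2\sqrt{C^*\epsilon^2/k}+5C^*e^{-N/(32C^*)}.\tag{1}$$

It assumes a unique optimal response, whose probability is $1/C^*$ and whose reward error is $\epsilon_{\rm opt}$. To our knowledge, (1) is the best available bound for this problem.

Uniqueness fails for programs, proofs and free text, where good responses may be common although each is rare. Di et al. leave that case open. BoM must also be told the probability of the answer it is looking for. We therefore ask:

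*Q1: Does the $1/\sqrt k$ gain hold against arbitrary comparators, and with what constant?*

*Q2: Which parameters and how many samples does a strategy need to obtain this gain?*

**Table 1.** Guarantees for Pass@$k$ inference. Each upper bound has an additional term $\epsilon_{\rm opt}$.

| Strategy | Comparator | Needs | Regret |
|---|---|---|---|
| BoM (Di et al.) | unique optimum | $C$ | $2\sqrt{C\epsilon^2/k}+5Ce^{-N/(32C)}$ |
| SMS (Theorem 5.1) | arbitrary | $\epsilon$ | $c_k\sqrt{C\epsilon^2}$ as $N\to\infty$ |
| BoR (Theorem 5.4) | arbitrary | $C$ | $O(\sqrt{C\epsilon^2/k})+2C/N$ |
| BoR (Theorem 5.4) | unique optimum | $C$ | $O(\sqrt{C\epsilon^2/k})+(1-1/C)^N$ |

Our contributions are the following.

- **A sharp bound for arbitrary comparators.** Squared-Margin Sampling (SMS) needs neither uniqueness nor coverage information. It replaces $2/\sqrt k$ in (1) by $c_k\le1/\sqrt{2e(k-1)}$, which is exactly optimal among strategies without coverage information. In the setting of (1), it still uses $\tilde O(C^*)$ samples.
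- **The minimax rate at every budget.** Best-of-Ranks (BoR) takes the same inputs as BoM. It is optimal up to universal constants for all $N$, under both average and uniform coverage.
- **The price of adaptation.** Suppose only a bound $\bar C$ on the coverage is known. Then adapting to the true $C$ and $\epsilon$ costs a factor $\Theta(\sqrt{\log\bar C})$ when $3\lceil\log_2\bar C\rceil\le k\le\sqrt{\bar C}$.

**Notations.** We write $z_+=\max\{z,0\}$. The prompt is fixed and omitted. The reference policy is $\mu=\pi_{\rm ref}(\cdot|x)$, and $\|f\|=(\mathbb E_\mu f^2)^{1/2}$. The symbols $O,\Omega,\Theta$ hide universal constants, and $\tilde O$ also hides logarithms.

## 2 Related Work

**Inference with one submission.** Huang et al. (2025) sample from a $\chi^2$-regularized policy proportional to $\mu(y)(\hat r(y)-t)_+$. They estimate $t$ on one batch and run rejection sampling on another. SMS borrows this policy for its first submission, along with the two-batch implementation. Its rule for $t$ and its other $k-1$ submissions are different.

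One submission of BoR is a uniform draw from a top quantile, which is the quantilizer of Taylor (2016). Sriraman and Block (2026) analyze Best-of-$N$ (BoN) and a coverage-regularized variant under a win-rate objective. Our terms for the finite sampling budget are of the kind studied in these works and by Block and Polyanskiy (2023).

**Pass@$k$ inference.** The model, the rate $\sqrt{C\epsilon^2/k}$ for a unique optimum, and its lower bound are due to Di et al. (2026). We reuse their hard instance in Appendix D.1. Chakraborty and Ma (2026) study the benefit of multiple responses when learning from demonstrations, and Mahajan et al. (2026) train populations of policies for inference-time objectives. Those works concern learning, whereas our policy and reward model are fixed.

## 3 Pass@$k$ Inference with Arbitrary Comparators

An instance consists of a distribution $\mu$ on a countable set $\mathcal Y$, a true reward $r^*:\mathcal Y\to[0,1]$, and a reward model $\hat r:\mathcal Y\to[0,1]$.

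**Assumption 3.1.** $\|\hat r-r^*\|\le\epsilon$, where $\epsilon>0$.

A strategy draws $N$ independent responses from $\mu$, observes their scores under $\hat r$, and submits a set $S$ of at most $k$ of them. An empty submission earns zero. For a comparator policy $\pi\ll\mu$, define

$$\mathrm{Regret}(\pi)=\mathbb E_\pi r^*-\mathbb E\max_{y\in S}r^*(y),\qquad \epsilon_{\rm opt}(\pi)=\mathbb E_\pi(r^*-\hat r)_+,$$

$$C^\pi=\|\pi/\mu\|^2,\qquad C^\pi_\infty=\sup_y\pi(y)/\mu(y)\ \ge C^\pi.$$

By Cauchy–Schwarz, $\mathbb E_\pi f\le\sqrt{C^\pi}\|f\|$ for every $f$.

If $\mathcal Y^*$ is the set of optimal responses and $\mu(\mathcal Y^*)>0$, the natural comparator is $\pi^*=\mu(\cdot\mid\mathcal Y^*)$. Both of its coefficients equal $C^*=1/\mu(\mathcal Y^*)$. We omit the argument $\pi$ when $\pi=\pi^*$. The *unique-optimum setting* of Di et al. is the case $\mathcal Y^*=\{y^*\}$ with $r^*(y^*)=1$.

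Throughout the paper, let

$$\rho=\min\{r^*,\hat r\},\qquad \xi=\hat r-\rho,\qquad Z=\max_{y\in S}\rho(y).$$

Then $\xi\ge0$, $\|\xi\|\le\epsilon$, and

$$\mathrm{Regret}(\pi)-\epsilon_{\rm opt}(\pi)\le\mathbb E_\pi\rho-\mathbb EZ=\int_0^1\big[\pi(\rho>s)-\mathbb P(Z>s)\big]\,ds.\tag{2}$$

## 4 Suboptimality of Frequency Filtering

BoM discards responses whose empirical frequency is below a threshold and submits the $k$ highest-scoring survivors. Threshold zero gives BoN. Without uniqueness, no threshold works.

**Proposition 4.1.** Let $C\ge2$, $\epsilon\le1$ and $N\ge2k/\epsilon^2$. There is an instance with $C^*=C$ on which BoM has regret at least $1/3$ for every threshold.

*Proof.* Give mass $1/C$ to responses with $(r^*,\hat r)=(1,1-\epsilon)$, mass $\epsilon^2/2$ to responses with $(0,1)$, and the remaining mass to responses with $(0,0)$. Assumption 3.1 holds. Divide each group so finely that all $N$ samples are distinct with probability at least $5/6$.

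The number of samples from the second group is binomial with mean at least $k$, so it is at least $k$ with probability at least $1/2$. When both events occur, BoM submits either nothing or $k$ responses of true reward zero. ∎

## 5 Optimal Algorithms for Pass@$k$ Inference

### 5.1 Squared-Margin Sampling

SMS chooses a threshold $t$ at which the margin $(\hat r-t)_+$ has norm about $\epsilon$. One submission, the *anchor*, is drawn in proportion to the margin and secures reward $t$ in expectation. The others are drawn in proportion to the squared margin. Margins are capped so that $t$ can be estimated from few samples.

> **Algorithm 1: Squared-Margin Sampling (SMS)**
>
> **Require:** $\epsilon$, $k\ge2$, $N\ge2$, and tolerances $\delta,\zeta\in(0,1]$.
>
> 1. Set $n=\lfloor N/2\rfloor$, $L=\max\{2k,\,8\delta^{-2}\log(3/\zeta)\}$ and $B=\epsilon\sqrt{n/L}$. Write $h_t(y)=\min\{1,(\hat r(y)-t)_+/B\}$.
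> 2. If $n<4L$, return $\min\{k,N\}$ independent samples from $\mu$.
> 3. Draw $\hat y_1,\dots,\hat y_n$. Let $t$ be the largest solution in $[-B,1]$ of $\sum_ih_t(\hat y_i)^2=(1+\delta)L$.
> 4. Scan up to $n$ fresh samples. Accept each $y$ with probability $h_t(y)$ until one is accepted. After that, accept with probability $h_t(y)^2$ until $k-1$ more are accepted.
> 5. Return the accepted responses.

The sum in Step 3 is continuous and nonincreasing in $t$ and ranges from $n$ to $0$, so a solution exists. Define

$$c_k=\max_{0\le a\le1}\sqrt a(1-a)^{k-1}=\frac{\big(1-\frac1{2k-1}\big)^{k-1}}{\sqrt{2k-1}}\le\frac1{\sqrt{2e(k-1)}},\qquad N_{\rm eff}=\frac{(k-1)n}{4L}.$$

**Theorem 5.1.** Under Assumption 3.1, SMS satisfies, simultaneously for all comparators $\pi$,

$$\mathrm{Regret}(\pi)\le\epsilon_{\rm opt}(\pi)+(1+\delta)\,c_k\sqrt{C^\pi\epsilon^2}+\min\Big\{\frac{2C^\pi}{N_{\rm eff}},\ e^{-N_{\rm eff}/C^\pi_\infty}\Big\}+\zeta.$$

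Taking $\delta=N^{-1/4}$ and $\zeta=1/N$ makes $N_{\rm eff}\to\infty$, which gives the following.

**Corollary 5.2.** With these tolerances,
$$\limsup_{N\to\infty}\mathrm{Regret}(\pi)\le\epsilon_{\rm opt}(\pi)+c_k\sqrt{C^\pi\epsilon^2}.$$

The remainder vanishes uniformly over instances of bounded coverage, and $\epsilon_{\rm opt}(\pi)\le\sqrt{C^\pi\epsilon^2}$. Hence SMS, given $\epsilon$, is scaling-monotonic in the sense of Di et al.

**Sample complexity.** We have $N/N_{\rm eff}=\Theta\big(1+\log(3/\zeta)/(k\delta^2)\big)$. For fixed $\delta$, a budget $N=O(C^*\log^2(3/\zeta))$ therefore reduces the last two terms to $2\zeta$ for $\pi^*$, however many optimal responses there are.

*Proof sketch of Theorem 5.1.* Ignore the cap, and suppose $H=(\hat r-t)_+$ has norm $\epsilon$. The anchor's expected value of $\rho$ is
$$t+\frac{\mathbb E_\mu[H(H-\xi)]}{\mathbb E_\mu H}\ge t.$$
By Jensen's inequality, we may replace the anchor with a sure reward $t$.

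Let $X=(\rho-t)_+$, and let $\lambda$ be the expected maximum of $X$ over $k-1$ draws from $q=\mu H^2/\epsilon^2$. Since $X\le H$,
$$\mathbb E_\pi X-\lambda\le\sqrt{C^\pi}\,\|(X-\lambda)_+\|\le\sqrt{C^\pi\epsilon^2\,\mathbb E_q\big[(1-\lambda/X)^2\mathbf 1\{X>\lambda\}\big]}.$$
The last expectation is at most $c_k^2$ for every law of $X$ (Lemma B.1). Appendix B gives the full proof. ∎

A unique optimum permits a slightly smaller constant, because repeated submissions can be avoided. Let $N_y$ count the occurrences of $y$ in Step 3, and set
$$p(y)=\frac{(k-1)N_yh_t(y)^2}{(1+\delta)L}.$$
These weights sum to $k-1$. Keep the anchor, and replace the other draws by systematic sampling (Madow, 1949). That is, partition $[0,k-1)$ into intervals of lengths $p(y)$, and submit the responses whose intervals meet $\{U,U+1,\dots,U+k-2\}$, with $U$ uniform on $[0,1)$.

**Proposition 5.3.** In the unique-optimum setting, if $N_{\rm eff}\ge\max\{k,C^*\}$, this variant satisfies
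$$\mathrm{Regret}\le\epsilon_{\rm opt}+(1+\delta)\sqrt{\frac{4C^*\epsilon^2}{27(k-1)}}+e^{-\delta^2n/(8C^*)}+\zeta.$$

### 5.2 Best-of-Ranks

When $\epsilon$ is unknown, ranks can replace margins. For every $t$, the $j$-th largest sampled margin is at most $1/\sqrt j$ times the Euclidean norm of the sampled margins. Choosing rank $j$ with probability proportional to $1/\sqrt j$ therefore serves all thresholds at once.

> **Algorithm 2: Best-of-Ranks (BoR)**
>
> **Require:** $\alpha\in(0,1/2]$, $k\ge3$ and $N\ge1$.
>
> 1. Draw $N$ samples and sort them by decreasing $\hat r$, keeping repetitions.
> 2. Set $m=k-2$, $\nu=\alpha N$ and $J=12m\nu$. Draw independent uniforms $U_0,\dots,U_m$ on $(0,1]$.
> 3. Return the responses at ranks $1$, $\lceil\nu U_0\rceil$, and $\min\{N,\lceil JU_i^2\rceil\}$ for $i=1,\dots,m$.

**Theorem 5.4.** Under Assumption 3.1, BoR has the following guarantees for every $N$.

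(a) For every $\pi$ with $\alpha C^\pi\le10^{-6}$,
$$\mathrm{Regret}(\pi)\le\epsilon_{\rm opt}(\pi)+\frac{400\,\epsilon}{\sqrt{\alpha k}}+\frac{2C^\pi}N.$$
If $N\ge8C^\pi_\infty$, the last term can be replaced by $(1-1/C^\pi_\infty)^N$.

(b) In the unique-optimum setting with $\alpha\le1/(2C^*)$,
$$\mathrm{Regret}\le\epsilon_{\rm opt}+\frac{400\,\epsilon}{\sqrt{\alpha k}}+(1-1/C^*)^N.$$

With $\alpha=\Theta(1/C)$, the middle term is $O(\sqrt{C\epsilon^2/k})$. The last term in (b) is exactly the probability that $y^*$ is never sampled. The numerical constants in this theorem are large and have not been optimized. The proof is in Appendix C.

## 6 General Lower Bounds

The results of this section are proved in Appendix D. We begin with the rate.

**Theorem 6.1.** Let $k\ge3$, $C\ge2k$, $N\ge1$ and $0\le\epsilon_0\le\sqrt{C\epsilon^2}$. Over instances satisfying Assumption 3.1 and comparators with $\epsilon_{\rm opt}(\pi)\le\epsilon_0$ and $C^\pi\le C$, the minimax regret is
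$$\Theta\Big(\min\Big\{1,\ \epsilon_0+\sqrt{C\epsilon^2/k}+C/N\Big\}\Big).$$
Under the stronger condition $C^\pi_\infty\le C$, and also in the unique-optimum setting, the same formula holds with $(1-1/C)^N$ in place of $C/N$.

The next theorem concerns the leading constant. Part (c) is essentially the bound in Appendix C.4 of Di et al., taken with $3k$ candidates.

**Theorem 6.2.** Let $k\ge2$.

(a) Suppose a strategy is given $\epsilon$ but no coverage information, and satisfies
$$\limsup_{N\to\infty}\mathrm{Regret}\le\epsilon_{\rm opt}+c\sqrt{C^*\epsilon^2}$$
for every $\epsilon$ and every finite instance obeying Assumption 3.1. Then $c\ge c_k$.

(b) Let $3k\le C\le k/\epsilon^2$. Over instances with $C^*=C$ and $\epsilon_{\rm opt}=0$, every strategy, even one given $C$, has worst-case regret at least $\sqrt{\frac{2k-2}{2k-1}}\,c_k\sqrt{C\epsilon^2}$.

(c) Under the same conditions, the worst-case regret in the unique-optimum setting is at least $\sqrt{4C\epsilon^2/(27k)}$.

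Thus the constant in Corollary 5.2 is optimal for each $k\ge2$. As $N\to\infty$ and then $k\to\infty$, the minimax coefficient of $\sqrt{C\epsilon^2/k}$ is $1/\sqrt{2e}\approx0.429$ in general and $2/\sqrt{27}\approx0.385$ for a unique optimum.

SMS needs $\epsilon$ and BoR needs $C$. Doing without both has a cost.

**Theorem 6.3.** Consider strategies given only $k$, $N$ and a number $\bar C\ge4k$.

(a) If $k\ge3\lceil\log_2\bar C\rceil$, some such strategy satisfies, whenever $C^\pi\le\bar C$,
$$\mathrm{Regret}(\pi)\le\epsilon_{\rm opt}(\pi)+O\Big(\sqrt{C^\pi\epsilon^2\log(\bar C)/k}\Big)+2C^\pi/N.$$

(b) Suppose such a strategy satisfies $\limsup_N\mathrm{Regret}\le\Gamma\big(\epsilon_{\rm opt}+\sqrt{C^*\epsilon^2/k}\big)$ for all $\epsilon$ and all unique-optimum instances obeying Assumption 3.1 with $C^*\le\bar C$. Then
$$\Gamma\ge\tfrac17\sqrt{\min\{k,\lfloor\log_2(\bar C/(2k))\rfloor\}}.$$

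## 7 Conclusion

The $1/\sqrt k$ gain in Pass@$k$ inference holds against arbitrary comparators. Knowing either the reward error or the coverage suffices to obtain it, and the reward error alone suffices for the sharp constant. When the coverage is also known, our bounds on the constant still differ by a factor $1+O(1/k)$. The exact price of adaptation for $k$ below $\log\bar C$ also remains open. Our results are theoretical, and we have not tested the strategies on language models.

## Appendix A: Auxiliary Facts

Let $W$ be a sum of independent $[0,1]$-valued variables with $\mathbb EW=w$, and let $\eta\in[0,1]$. The Chernoff bounds state that
$$\mathbb P(W\ge(1+\eta)w)\le e^{-\eta^2w/3},\qquad\mathbb P(W\le(1-\eta)w)\le e^{-\eta^2w/2}.$$
If $W$ is binomial, then $\mathbb P(W\ge\lfloor w\rfloor)\ge1/2$ (Kaas and Buhrman, 1980).

We measure the cost of a finite budget by two nonnegative quantities:
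$$\Delta_T=\sup_{A\subseteq\mathcal Y}\big\{\pi(A)-1+e^{-T\mu(A)}\big\},$$
$$\Delta'_N=\sup_{A\subseteq\mathcal Y}\Big\{\pi(A)-\min\big\{1-(1-\mu(A))^N,\ N\mu(A)/8\big\}\Big\}.$$

**Lemma A.1.** We have $\Delta_T\le\min\{2C^\pi/T,\ e^{-T/C_\infty^\pi}\}$ and $\Delta'_N\le2C^\pi/N$. If $N\ge8C^\pi_\infty$, then $\Delta'_N\le(1-1/C^\pi_\infty)^N$.

*Proof.* Let $a=\pi(A)$, so that $\mu(A)\ge a^2/C^\pi$. With $x=T/C^\pi$,
$$a-1+e^{-xa^2}\le a-\frac{xa^2}{1+xa^2}=\frac{a-xa^2(1-a)}{1+xa^2}.$$
For $a\ge1/2$, this is at most $1/(xa)\le2/x$. For $a\le1/2$, the numerator is at most $a-xa^2/2\le1/(2x)$. Moreover, $a-xa^2/8\le2/x$. These estimates give both bounds involving $C^\pi$.

We also have $\mu(A)\ge a/C^\pi_\infty$. The functions $a-1+e^{-Ta/C^\pi_\infty}$ and $a-1+(1-a/C^\pi_\infty)^N$ are convex on $[0,1]$, so each is maximized at an endpoint. Finally, $a-N\mu(A)/8\le0$ when $N\ge8C^\pi_\infty$. ∎

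## Appendix B: Theoretical Guarantee of SMS

We first prove a distribution-free inequality for maxima. We then analyze a fixed threshold, and finally account for estimation and rejection sampling.

**Lemma B.1.** Let $X\ge0$ be a bounded random variable, and let $\lambda$ be the expected maximum of $k-1\ge1$ independent copies of $X$. Then
$$\mathbb E\big[(1-\lambda/X)^2\mathbf 1\{X>\lambda\}\big]\le c_k^2.$$

*Proof.* Let $a=\mathbb P(X>\lambda)$. We may assume $a>0$, which forces $\lambda>0$. Since $\lambda\ge\mathbb EX$, we also have $a<1$. Put $\theta=(1-a)^{k-1}$.

The maximum is at least the first copy that exceeds $\lambda$, when such a copy exists. Hence
$$\lambda\ge(1-\theta)\,\mathbb E[X\mid X>\lambda].\tag{3}$$

Define $\psi(x)=(x-1)/4$ on $[1,2]$ and $\psi(x)=(1-1/x)^2$ on $[2,\infty)$. The two pieces have the same value and slope at $2$, and the second has second derivative $(6-4x)/x^4<0$. Thus $\psi$ is increasing and concave. It dominates $(1-1/x)^2$ on $[1,\infty)$ because $(x-1)/x^2\le1/4$. By Jensen's inequality and (3), the expectation in the lemma is at most $a\,\psi(1/(1-\theta))$.

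If $\theta\ge1/2$, this bound equals $a\theta^2\le c_k^2$.

If $\theta<1/2$, it equals
$$\frac{a\theta}{4(1-\theta)}=\frac1{4\sum_{j=1}^{k-1}(1-a)^{-j}},$$
which decreases in $a$. It is therefore at most its value at the point $a_0<a$ where $(1-a_0)^{k-1}=1/2$. That value is $a_0/4=a_0(1-a_0)^{2k-2}\le c_k^2$. ∎

**Lemma B.2.** Fix $t\in[-B,1]$, let $H=Bh_t$, and suppose $\sigma:=\|H\|\ge\epsilon$. Independently draw $Y_0$ from $\mu H/\mathbb E_\mu H$ and $Y_1,\dots,Y_{k-1}$ from $q=\mu H^2/\sigma^2$. Then $\mathbb E\rho(Y_0)\ge t$, and with $T=(k-1)B^2/\sigma^2$,
$$\mathbb E_\pi\rho-\mathbb E\max_{0\le i<k}\rho(Y_i)\le c_k\sigma\sqrt{C^\pi}+\Delta_T.$$

*Proof.* Wherever $H>0$, we have $\rho-t\ge H-\xi$. By Cauchy–Schwarz,
$$\mathbb E\rho(Y_0)-t\ge\frac{\sigma^2-\sigma\|\xi\|}{\mathbb E_\mu H}\ge0.$$
Let $Z'=\max_{i\ge1}\rho(Y_i)$. Jensen's inequality, applied conditionally on $Z'$, gives $\mathbb E\max\{\rho(Y_0),Z'\}\ge t+\mathbb E(Z'-t)_+$. It thus suffices to bound $\mathbb E_\pi(\rho-t)_+-\mathbb E(Z'-t)_+$. For $z\le1$, we use the decomposition
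$$(z-t)_+=\min\{(z-t)_+,B\}+\int_{[t+B,\infty)\cap[0,1]}\mathbf 1\{z>s\}\,ds,$$
which holds because $t+B\ge0$.

**Below the cap.** Let $X=\min\{(\rho-t)_+,B\}$ and $\lambda=\mathbb E\max_{i\ge1}X(Y_i)$. Since $X\le H$, Lemma B.1 gives
$$\|(X-\lambda)_+\|^2\le\sigma^2\,\mathbb E_q\big[(1-\lambda/X)^2\mathbf 1\{X>\lambda\}\big]\le\sigma^2c_k^2.$$
The first part of the decomposition therefore contributes $\mathbb E_\pi X-\lambda\le c_k\sigma\sqrt{C^\pi}$.

**Above the cap.** For $s\ge t+B$, we have $H=B$ on $\{\rho>s\}$. Hence
$$\mathbb P(Z'\le s)=\big(1-B^2\mu(\rho>s)/\sigma^2\big)^{k-1}\le e^{-T\mu(\rho>s)}.$$
It follows that $\pi(\rho>s)-\mathbb P(Z'>s)\le\Delta_T$. The second part contributes at most $\Delta_T$. ∎

**Proof of Theorem 5.1.** If $n<4L$, then $N_{\rm eff}\le\min\{k,N\}$. Step 2 gives $\mathbb P(Z>s)\ge1-e^{-N_{\rm eff}\mu(\rho>s)}$, and the claim follows from (2) and Lemma A.1. Assume now that $n\ge4L$.

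**Step 1: the threshold.** Let $F(u)=n\|h_u\|^2$ and $\hat F(u)=\sum_ih_u(\hat y_i)^2$. Both are continuous and nonincreasing, and $\mathbb E\hat F(u)=F(u)$. Choose deterministic $t_-,t_+$ with $F(t_-)=(1+\delta)^2L$ and $F(t_+)=L$.

If $F(t)<L$, then $t>t_+$, so $\hat F(t_+)\ge(1+\delta)L$. This has probability at most $e^{-\delta^2L/3}$. If $F(t)>(1+\delta)^2L$, then $t<t_-$, so $\hat F(t_-)\le(1+\delta)L$. This has probability at most $e^{-\delta^2L/2}$.

Let $\mathcal E$ be the event $L\le F(t)\le(1+\delta)^2L$. Since $\sigma^2=\epsilon^2F(t)/L$, on $\mathcal E$ we have
$$\epsilon\le\sigma\le(1+\delta)\epsilon,\qquad T=(k-1)n/F(t)\ge N_{\rm eff}.$$

**Step 2: rejection sampling.** Condition on a first batch in $\mathcal E$, and extend the second batch to an infinite stream. The first $k$ accepted responses then have the joint law in Lemma B.2.

Given the past, each trial succeeds with probability at least $\|h_t\|^2\ge L/n$. Since $L\ge2k$, the first $n$ trials yield fewer than $k$ acceptances with probability at most $e^{-L/8}$. Outside this event, the actual and extended procedures agree.

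The three failure probabilities sum to at most $3e^{-\delta^2L/8}\le\zeta$, and a failure costs at most one. Combining (2), Lemma B.2 and Lemma A.1 proves the theorem. ∎

**Proof of Proposition 5.3.** The hypothesis implies $n\ge4L$. The failures considered above still cost at most $\zeta$. By the Chernoff bound, $N_{y^*}\ge n/((1+\delta)C^*)$ except with probability $e^{-\delta^2n/(8C^*)}$. Condition on a first batch that satisfies this inequality and $\mathcal E$. Then
$$p(y^*)\ge\kappa\,(Bh_t(y^*))^2,\qquad\text{where }\kappa=\frac{k-1}{(1+\delta)^2C^*\epsilon^2}.$$

Systematic sampling selects $y^*$ with probability $\min\{1,p(y^*)\}$, independently of the anchor. Put $x=(\rho(y^*)-t)_+$. The anchor has mean at least $t$, so Jensen's inequality gives
$$\rho(y^*)-\mathbb EZ\le x\,(1-p(y^*))_+.$$

If $h_t(y^*)=1$, then $p(y^*)\ge N_{\rm eff}/C^*\ge1$, and the right side vanishes. Otherwise $Bh_t(y^*)\ge x$, and the right side is at most $\max_{x\ge0}x(1-\kappa x^2)=\sqrt{4/(27\kappa)}$. ∎

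## Appendix C: Theoretical Guarantee of BoR

Write $G(s)=\mu(\rho>s)$ and $M(s)=\mu(\hat r>s)$, so that $G\le M$. We treat low and high levels $s$ in (2) separately.

Call the ranks generated by $U_1,\dots,U_m$ the *spread draws*. Each selects a given rank $j\le\min\{J,N\}$ with probability at least $(\sqrt j-\sqrt{j-1})/\sqrt J\ge1/(2\sqrt{jJ})$. Consider a set of at least $u$ ranks, all at most $x$, where $x\le J$. The spread draws all miss this set with probability at most
$$\exp\Big(-u\sqrt{m/(48\nu x)}\Big).\tag{4}$$

**Lemma C.1 (low levels).** Suppose $\mu(\rho\ge s_0)\ge2\alpha$. Let $\rho_{\max}$ be the largest sampled value of $\rho$, and let $\tau=\min\{s_0,\rho_{\max}\}$. Then
$$\mathbb E(\tau-Z)_+\le226\,\epsilon/\sqrt{m\alpha}.$$

*Proof.* Condition on the samples and fix $d>0$. Let $g\ge1$ count the samples with $\rho\ge\tau$, and let $V$ be the sum of $\xi^2$ over all samples.

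The samples with $\hat r\ge\tau$ occupy an initial segment of ranks. Within this segment, call a rank *bad* if $\rho\le\tau-d$, and *good* otherwise. There are at least $g$ good ranks, and the number $b$ of bad ranks is at most $V/d^2$. Let $P$ be the conditional probability that no good rank is selected. It bounds the conditional probability that $Z\le\tau-d$.

If $b=0$, rank 1 is good and $P=0$. Otherwise put $u=\min\{g,\nu\}$. The first $\lceil u\rceil$ good ranks are at most $b+\lceil u\rceil\le2b+\nu$. By (4) and $e^{-z}\le z^{-2}$, the spread draws miss them with probability at most
$$\frac{48\nu(2b+\nu)}{mu^2}.\tag{5}$$
This bound also holds when $2b+\nu>J$, because it then exceeds one. There are two cases.

- If $g\ge\nu$, the independent rank $\lceil\nu U_0\rceil$ lies in the initial segment and is bad with probability at most $\min\{1,b/\nu\}$. Multiplying by (5) gives $P\le144b/(m\nu)$.
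- If $g<\nu$, then $u\ge1$ and $\nu>1$, so (5) gives $P\le144b\nu^2/m$.

Let $\Lambda=1$ in the first case and $\Lambda=\nu^3$ in the second. Then $P\le\min\{1,144\Lambda V/(m\nu d^2)\}$. Integrating over $d$ bounds the conditional mean of $(\tau-Z)_+$ by $24\sqrt{\Lambda V/(m\nu)}$.

The count $g$ is at least the number of samples with $\rho\ge s_0$, a binomial variable of mean at least $2\nu$. Hence $\mathbb P(g<\nu)\le e^{-\nu/4}$, and
$$\mathbb E\Lambda\le1+\nu^3e^{-\nu/4}\le1+(12/e)^3\le88.$$
Since $\mathbb EV\le N\epsilon^2$ and $24\sqrt{88}<226$, Cauchy–Schwarz completes the proof. ∎

**Lemma C.2 (high levels).** Let $\gamma=\sqrt{m/\alpha}/192$. If $0<G(s)\le M(s)\le4m\alpha$, then
$$\mathbb P(Z>s)\ge\min\Big\{\frac18,\ \frac{NG(s)}8,\ \frac{\gamma G(s)}{\sqrt{M(s)}}\Big\}.$$

*Proof.* Omit the argument $s$. Suppose first that $NM\le1$. With probability $NG(1-M)^{N-1}\ge NG/e$, exactly one sample has $\hat r>s$, and that sample also has $\rho>s$. It occupies rank 1 and is submitted.

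Now suppose $NM>1$. Let $g$ count the samples with $\rho>s$, and let $b$ count those with $\hat r>s\ge\rho$. Put $u=\max\{1,\lfloor NG\rfloor\}$, so that $u\le NM$. We have
$$\mathbb P(g\ge u)\ge\tfrac12\min\{1,NG\}.$$
For $NG\ge1$ this is the binomial median bound. For $NG<1$ it follows from $1-e^{-z}\ge\frac12\min\{1,z\}$.

Given $g$, the count $b$ has mean $(N-g)(M-G)/(1-G)\le NM$, and $b=0$ if $G=1$. By Markov's inequality, $\mathbb P(b\le2NM\mid g)\ge1/2$.

When $g\ge u$ and $b\le2NM$, at least $u$ samples with $\rho>s$ have rank at most $3NM\le J$. By (4),
$$\mathbb P(Z>s)\ge\frac18\min\{1,NG\}\cdot\min\Big\{1,\ \frac u{12N}\sqrt{\frac m{\alpha M}}\Big\}.$$
The claim follows because $u\min\{1,NG\}\ge NG/2$. ∎

**Lemma C.3 (integration over levels).** If $\gamma\ge4\sqrt{C^\pi}$, then, with $0/0=0$,
$$\int_0^1\Big[\pi(\rho>s)-\frac{\gamma G(s)}{\sqrt{M(s)}}\Big]_+ds\le\frac{C^\pi\epsilon}\gamma.$$

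*Proof.* Let $I$ be the set of levels at which the bracket is positive. Let $\varphi(z)$ be the Lebesgue measure of $I\cap[0,z]$, and put $x=\|\varphi(\rho)\|$. Since $\varphi$ is nondecreasing and 1-Lipschitz,
$$\varphi(s)\sqrt{M(s)}\le\|\varphi(\hat r)\|\le x+\epsilon.$$
Using Fubini's theorem and $\varphi'=\mathbf 1_I$ almost everywhere, we obtain
$$\int_I\pi(\rho>s)\,ds=\mathbb E_\pi\varphi(\rho)\le\sqrt{C^\pi}\,x,$$
$$\int_I\frac{G(s)}{\sqrt{M(s)}}\,ds\ge\frac{\int_IG(s)\varphi(s)\,ds}{x+\epsilon}=\frac{x^2}{2(x+\epsilon)}.$$
If $x\ge\epsilon$, the integral in the lemma is at most $(\sqrt{C^\pi}-\gamma/4)x\le0$. Otherwise it is at most $\sqrt{C^\pi}x-\gamma x^2/(4\epsilon)\le C^\pi\epsilon/\gamma$. ∎

**Proof of Theorem 5.4.** For (a), let $s_0=\inf\{s\ge0:G(s)\le2\alpha\}$. Then $G(s_0)\le2\alpha\le\mu(\rho\ge s_0)$. Split the integral in (2) into three parts.

*Levels $s<s_0$.* The integrand equals
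$$\big[\pi(\rho>s)-\mathbb P(\rho_{\max}>s)\big]+\mathbb P(Z\le s<\rho_{\max}).$$
The bracket is at most $\Delta'_N$. The second term integrates to $\mathbb E(\tau-Z)_+$, which Lemma C.1 bounds.

*Levels $s\ge s_0$ with $M(s)>4m\alpha$.* The set $\{\hat r>s,\ \rho\le s_0\}$ has mass at least $2m\alpha$, and $\xi\ge s-s_0$ on it. Thus $s-s_0\le\epsilon/\sqrt{2m\alpha}$. These levels contribute at most $\epsilon/\sqrt{2m\alpha}$.

*The remaining levels.* Here $\pi(\rho>s)\le\sqrt{2\alpha C^\pi}\le1/8$. By Lemma C.2, the integrand is at most $\Delta'_N$ plus the integrand of Lemma C.3. This is immediate when $G(s)=0$. The condition $\alpha C^\pi\le10^{-6}$ ensures $\gamma\ge4\sqrt{C^\pi}$, so Lemma C.3 applies.

The three sets of levels have total length one. Adding their contributions gives
$$\mathbb E_\pi\rho-\mathbb EZ\le\Delta'_N+\Big(226+\tfrac1{\sqrt2}+192\,\alpha C^\pi\Big)\frac\epsilon{\sqrt{m\alpha}}\le\Delta'_N+\frac{400\,\epsilon}{\sqrt{\alpha k}},$$
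where we used $m\ge k/3$. Lemma A.1 now proves (a).

For (b), apply Lemma C.1 with $s_0=\rho(y^*)$. We have $\tau=s_0$ whenever $y^*$ is sampled, and this fails with probability $(1-1/C^*)^N$. ∎

## Appendix D: Proof of Lower Bounds

For fixed inputs, the law of the submitted set depends on $\mu$ and $\hat r$ but not on $r^*$. In the constructions below, any unassigned mass goes to one response with $r^*=\hat r=0$. For statements involving $\limsup_N$, the response set is finite, so we pass to a subsequence along which the law of $S$ converges and work with its limit.

### D.1 Minimax rate (Theorem 6.1)

The upper bounds follow from Theorem 5.4(a) with $\alpha=10^{-6}/C$. Under uniform coverage with $N<8C$, the trivial bound of one suffices, since $(1-1/C)^N\ge4^{-8}$. For the lower bounds, it suffices to treat the terms separately.

**Reward errors.** We use the construction of Di et al. Take $K$ responses of mass $1/C$ each, where $k<K\le C$, all with $\hat r=1-u$. A uniformly chosen one has $r^*=1$, and the others have $r^*=1-u-v$. Then
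$$\epsilon_{\rm opt}=u,\qquad\|\hat r-r^*\|^2\le\frac{u^2+Kv^2}C,\qquad\text{average regret}\ge\Big(1-\frac kK\Big)(u+v).\tag{6}$$
Choose $K=2k$, $u=\frac12\min\{1,\epsilon_0\}$ and $v=\frac12\min\{1,\sqrt{C\epsilon^2/k}\}$. The squared error is at most $3\epsilon^2/4$, and (6) gives the first two terms.

**Sampling error.** Take one response $y_1$ with $r^*=\hat r=1$. If $\mu(y_1)=1/C$, the regret against $y_1$ is at least $(1-1/C)^N$. For $N\le C$, this is at least $1/4$.

For $N>C$, take $\mu(y_1)=C/(8N^2)$ and $\pi(y_1)=C/(4N)$. Then $C^\pi\le C/2+1\le C$, and the regret is at least $\pi(y_1)-N\mu(y_1)=C/(8N)$. ∎

### D.2 Leading constants (Theorem 6.2)

Let $a=1/(2k-1)$, so that $c_k=\sqrt a(1-a)^{k-1}$. Let $\mathcal T$ consist of $D$ equally likely responses with $\hat r=1$, where $D$ is a large multiple of $2k-1$. Let $\mathcal G\subset\mathcal T$ be a uniformly random subset of size $aD$. Any fixed set of at most $j$ responses misses $\mathcal G$ with probability at least
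$$\theta_{j,D}=\prod_{i=0}^{j-1}\frac{(1-a)D-i}{D-i},$$
and $\theta_{j,D}\to(1-a)^j$ as $D\to\infty$.

**Part (a).** Let $\epsilon<1$ and give $\mathcal T$ mass $\epsilon^2$. Give the remaining mass to a response $y_0$ with $r^*=\hat r=\sqrt\epsilon$. Let $p$ be the probability that $y_0$ is not submitted.

First set $r^*=0$ on $\mathcal T$. Assumption 3.1 holds, $\epsilon_{\rm opt}=0$, and $C^*=1/(1-\epsilon^2)$. The regret is $p\sqrt\epsilon$, so the assumed guarantee gives $p\le c\sqrt{\epsilon/(1-\epsilon^2)}$.

Next set $r^*=\mathbf 1_{\mathcal G}$ on $\mathcal T$. Assumption 3.1 still holds, $\epsilon_{\rm opt}=0$, and $C^*=1/(a\epsilon^2)$. Whenever $y_0$ is submitted, at most $k-1$ submissions lie in $\mathcal T$. Averaging over $\mathcal G$ gives
$$(1-\sqrt\epsilon)(1-p)\,\theta_{k-1,D}\le c/\sqrt a.$$
Insert the bound on $p$, let $D\to\infty$, and then let $\epsilon\to0$. This yields $c\ge c_k$.

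**Part (b).** Give $\mathcal T$ mass $1/(aC)$. Set $r^*=1$ on $\mathcal G$ and $r^*=1-v$ on $\mathcal T\setminus\mathcal G$, where $v=\sqrt{aC\epsilon^2/(1-a)}\le1$. Then $C^*=C$, $\epsilon_{\rm opt}=0$, and the squared error is $\epsilon^2$. The average regret is at least $v\theta_{k,D}$, which tends to $\sqrt{1-a}\,c_k\sqrt{C\epsilon^2}$.

**Part (c).** Apply (6) with $K=3k$, $u=0$ and $v=\sqrt{C\epsilon^2/(3k)}$. ∎

### D.3 Price of adaptation (Theorem 6.3)

**Part (a).** Let $K=\lceil\log_2\bar C\rceil$. On the same $N$ samples, run BoR with $\alpha_j=10^{-6}2^{-j}$ and $\lfloor k/K\rfloor\ge3$ submissions, for each $j=1,\dots,K$. Submit the union. Some $j$ satisfies $C^\pi\le2^j\le2C^\pi$, and Theorem 5.4(a) applies to that run.

**Part (b).** Let $K=\min\{k,\lfloor\log_2(\bar C/(2k))\rfloor\}$ and $\ell=\lceil2k/K\rceil$, so that $\ell\le\min\{2k,3k/K\}$. Put $g_j=K^{-j/2}$ for $j\ge0$. For $j=1,\dots,K$, let group $j$ contain $\ell$ responses, each of mass $2^{-j}/\ell$ and with $\hat r=1-g_j$.

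The groups contain at least $2k$ responses in total, so one of them is submitted with probability at most $1/2$. Call it $y^*$, and let $j$ be its group. Set $r^*(y^*)=1$. Set $r^*=1-g_{j-1}$ on all other responses in groups $j,\dots,K$, and $r^*=\hat r$ elsewhere.

Every response other than $y^*$ has reward at most $1-g_{j-1}$, so the regret is at least $g_{j-1}/2$. The reward error is at most $g_{j-1}$ and is supported on a set of mass at most $2^{1-j}$. Hence Assumption 3.1 holds with $\epsilon^2=2^{1-j}g_{j-1}^2$. Moreover, $C^*=\ell2^j\le\bar C$ and $\epsilon_{\rm opt}=g_j$. Therefore
$$\epsilon_{\rm opt}+\sqrt{C^*\epsilon^2/k}\le(1+\sqrt6)\,g_{j-1}/\sqrt K.$$
It follows that $\Gamma\ge\sqrt K/(2+2\sqrt6)\ge\sqrt K/7$. ∎
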